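\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\gringo}{\textsc{gringo}}
\newcommand{\HTA}{\textit{HTA}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\num}{\overline}
\newcommand{\val}{\mathit{val}}
\newcommand{\den}[1]{\lVert #1\rVert}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{#1.} \emph{#2}\par\medskip}

\title{A Direct Proof of the Soundness of\\
Here-and-There with Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifschitz showed that two programs in the answer set programming language
mini-\gringo\ are strongly equivalent whenever their first-order
translations are equivalent in the deductive system \HTA. We give a short
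proof of this theorem from the definitions, with an early error in the
translation of division and remainder corrected. The proof uses no
infinitary formulas and no characterization of strong equivalence. It rests
on one observation: forming the reduct with respect to a set of atoms
corresponds to taking the interior in a very simple topology on the subsets
of that set.
\end{abstract}

\section{Introduction}

A group of rules in an answer set program can be safely replaced by another
if the two are strongly equivalent, that is, if the replacement preserves
stable models whatever the other rules are. For propositional rules, this
can be verified by a derivation in the logic of here-and-there
\citep{lpv01}. \citet{hta} carried the method over to mini-\gringo, a
language with variables and integer arithmetic. His theorem says that
programs $\Pi_1$, $\Pi_2$ are strongly equivalent if the first-order
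sentences $\tau^*\Pi_1$, $\tau^*\Pi_2$ that represent them are equivalent in
a system called \HTA. (See Section~\ref{ssec:translations} for a necessary
correction to the way $\tau^*$ treats division.) For instance, the theorem
allows us to replace
\begin{equation}\label{ex}
q(X+X)\leftarrow p(X)
\qquad\text{by}\qquad
q(\num 2\times X)\leftarrow p(X).
\end{equation}

The hypothesis of the theorem is about first-order sentences. Its conclusion
is about the sets $\tau\Pi_1$, $\tau\Pi_2$ of propositional formulas that
define the semantics of the programs. The original proof connects these two
languages through a third, that of infinitary formulas. It checks that
grounding turns theorems of \HTA\ into infinitary formulas satisfied by all
HT-interpretations, and it imports three results: that grounding
$\tau^*\Pi$ is adequate for strong equivalence
\citep[Proposition~4]{lls19}, that HT-interpretations characterize strong
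equivalence of infinitary formulas, and that they satisfy all negative
infinitary tautologies \citep[Theorems~3 and~1]{hlpv17}. The extension to
programs with counting by \citet{lif22} goes through an infinitary deductive
system. \citet{fl23,fl25} use many-sorted HT-interpretations, and they also
obtain completeness for systems with $\omega$-rules.

The proof below needs no third language and imports no theorems. We fix a
candidate stable model~$J$ and assign to every sentence a set of subsets
of~$J$. Connectives and quantifiers are evaluated classically, with one
exception: the set obtained for an implication is replaced by the empty set
if it does not contain~$J$. This exception mirrors the definition of the
reduct, which makes the connection with stable models immediate. It is also
an interior operation, and for this reason the soundness of \HTA\ differs
from the soundness of classical logic in just two short cases. Finally,
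$\tau\Pi$ and $\tau^*\Pi$ are evaluated by the same clauses, so that
comparing them is a calculation with sets.

The ingredients have precedents. Interpreting intuitionistic formulas by open
sets goes back to \citet{tar38}; for quantifiers, see \citet{rs63}.
\citet{tur03} studies strong equivalence by comparing models of reducts.
\citet{agu15} interpret propositional formulas by sets of
HT-interpretations. Our sets can be viewed as sets of HT-interpretations with
the ``there'' world fixed, and then Lemma~1 below becomes a form of the
relationship between reducts and here-and-there found by \citet{fer05}. The
closest argument is due to \citet{hlt15}, who show that reducts of theorems
of an infinitary propositional calculus are provable classically; we treat
the Hosoi axiom by the same case distinction as they do. Lemma~2 proceeds
from terms to literals to rules, as do \citet{lls19}. Our contribution is to
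combine these ideas into one valuation that makes the infinitary theory
unnecessary.

Sections~\ref{sec:background}--\ref{sec:theorem} review the definitions and
state the theorem. The whole proof is in Section~\ref{sec:proof}.
Section~\ref{sec:stronger} applies it to some additional postulates, and
Section~\ref{sec:future} mentions a possible continuation.

\section{Background}\label{sec:background}

\subsection{Mini-GRINGO}

\emph{Precomputed terms} are the numerals $\num n$ for integers~$n$, symbolic
constants, \emph{inf} and \emph{sup}. They are totally ordered, with
\emph{inf} first, \emph{sup} last, and numerals ordered like integers. This
gives meaning to the comparison symbols $=,\neq,<,>,\leq,\geq$. \emph{Program
terms} are built from precomputed terms and variables by the binary
operations $+$, $-$, $\times$, $/$, $\backslash$ and~$..\,$.

An \emph{atom} has the form $p(\bt)$, where $p$ is a symbolic constant and
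$\bt$ is a possibly empty tuple of program terms; it is \emph{precomputed} if
all these terms are. In a \emph{rule}
$\mathit{Head}\leftarrow B_1\land\dots\land B_n$ ($n\geq0$), the head is an
atom, an atom in braces, or empty. Each $B_i$ is either a comparison
$t_1\prec t_2$ or an atom preceded by at most two occurrences of \emph{not}.
Finite sets of rules are \emph{programs}. Expressions without variables are
\emph{ground}. The \emph{instances} of a rule are obtained by substituting
precomputed terms for all its variables.

Applying an operation to integers $m$, $n$ gives a finite set of
\emph{results}. For $+$, $-$ and $\times$ there is one result, the usual one.
The results of $m\,..\,n$ are the integers $k$ with $m\leq k\leq n$. If
$n\neq0$ then the result of $m/n$ is the rounded quotient~$k$, and the result
of $m\backslash n$ is $m-nk$; if $n=0$ then these two operations have no
results. Quotients are rounded down by \citet{lls19} and toward zero by
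\citet{flt24}; either convention can be used here.

The set $[t]$ of \emph{values} of a ground program term $t$ is $\{t\}$ if $t$
is precomputed. For an operation~$\star$, the set $[t_1\star t_2]$ consists
of the numerals of all results of $m\star n$ with $\num m\in[t_1]$,
$\num n\in[t_2]$. For tuples,
$[t_1,\dots,t_k]=[t_1]\times\dots\times[t_k]$.

\subsection{Two-Sorted Formulas and Stable Models}

We use first-order formulas with the sort \emph{generic} and its subsort
\emph{integer}. The \emph{range} of a generic variable ($X$, $Z$) is the set
of precomputed terms; variables in programs are generic. The range of an
integer variable ($K$, $M$, $N$) is the set of numerals. The letter $V$
stands for a variable of either sort. The signature has the precomputed terms
as object constants, numerals being of the sort \emph{integer}; the function
constants $+$, $-$, $\times$ on that sort; and, as predicate constants, the
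comparison symbols and the symbolic constants with every arity. Formulas are
built using $\bot,\land,\lor,\to,\forall,\exists$. We write $\neg F$ for
$F\to\bot$, $\top$ for $\neg\bot$, and $F\leftrightarrow G$ for
$(F\to G)\land(G\to F)$. The empty conjunction is $\top$, and the empty
disjunction is~$\bot$.

A ground term of this signature has exactly one value. We call a formula
\emph{rigid} if it has no predicate constants other than comparison symbols.
A rigid sentence is \emph{true} or \emph{false} in the ordinary classical
sense, with variables ranging as above.

By a \emph{propositional formula} we mean a combination of precomputed atoms
formed using $\bot,\land,\lor,\to$. Thus propositional formulas are a special
case of sentences. A set $J$ of precomputed atoms is identified with the
truth assignment that makes exactly its elements true. The
\emph{reduct}~$F^J$ of a propositional formula $F$ is $\bot$ if
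$J\not\models F$. If $J\models F$ then $F^J$ is $F$ when $F$ is an atom, and
$G^J\odot H^J$ when $F$ is $G\odot H$ for a binary connective~$\odot$. The
set $J$ is a \emph{stable model} of a set $\Sigma$ of propositional formulas
if $J$ satisfies the reducts $F^J$ of all $F$ in $\Sigma$, and no proper
subset of $J$ does \citep{fer05}.

\subsection{Two Translations of Rules}\label{ssec:translations}

The translations $\tau$ and $\tau^*$ are due to
\citet[Sections~3 and~6]{lls19}. The second of them uses rigid formulas
$\val_t(V)$, read ``$V$ is a value of $t$.'' If $t$ is a precomputed term or
a variable then $\val_t(V)$ is $V=t$. If $t$ is $t_1\star t_2$ then it is
\[
\exists MN\bK\,\bigl(\val_{t_1}(M)\land\val_{t_2}(N)\land
C_\star(M,N,\bK,V)\bigr).
\]
Here $M$, $N$ and the members of the possibly empty tuple $\bK$ are fresh
integer variables, and $C_\star$ is a rigid formula that describes the
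operation: for all integers $m$, $n$ and precomputed terms~$r$,
\begin{equation}\label{op}
\exists\bK\,C_\star(\num m,\num n,\bK,r)
\text{ is true iff $r$ is the numeral of a result of $m\star n$.}
\end{equation}
For $+$, $-$ and $\times$, the formula $C_\star$ is $V=M\star N$. For
intervals it is $M\leq K\leq N\land V=K$. For division and remainder with
rounding down, we can take the conjunction of
\[
M=N\times K_1+K_2\land(\num0\leq K_2<N\lor N<K_2\leq\num0)
\]
with $V=K_1$ and with $V=K_2$ respectively. Formulas for rounding toward zero
are given by \citet[Section~2.4]{flt24}. Any formulas
satisfying~\eqref{op} will do.\footnote{Early publications contain an error
in the clauses for $/$ and $\backslash$. In the version printed by
\citet[Section~3]{flls20}, the remainder is bounded by the quotient instead
of the divisor. This has to be corrected for the theorem to be true.
Otherwise $\val_{\num1/\num2}(Z)$ would be refutable in \HTA, and the
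translation of the fact $p(\num1/\num2)$ would be equivalent to that of the
empty program, although this fact has the stable model $\{p(\num0)\}$.}

The parts of a rule are translated as follows. The column for $\tau$ applies
to ground expressions only; $j$ is 0, 1 or~2; $\bZ$, $Z_1$, $Z_2$ are fresh
generic variables; and $\val_\bt(\bZ)$ is the conjunction of the formulas
$\val_{t_i}(Z_i)$.
\[
\renewcommand{\arraystretch}{1.45}
\begin{array}{ll|l|l}
 & & \tau & \tau^*\\ \hline
\text{body} & \mathit{not}^j\,p(\bt)
 & \bigvee_{\br\in[\bt]}\neg^jp(\br)
 & \exists\bZ(\val_\bt(\bZ)\land\neg^jp(\bZ))\\
 & t_1\prec t_2
 & \top\text{ or }\bot
 & \exists Z_1Z_2(\val_{t_1,t_2}(Z_1,Z_2)\land Z_1\prec Z_2)\\ \hline
\text{head} & p(\bt)
 & \bigwedge_{\br\in[\bt]}p(\br)
 & \forall\bZ(\val_\bt(\bZ)\to p(\bZ))\\
 & \{p(\bt)\}
 & \bigwedge_{\br\in[\bt]}(p(\br)\lor\neg p(\br))
 & \forall\bZ(\val_\bt(\bZ)\to p(\bZ)\lor\neg p(\bZ))\\
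 & \text{empty} & \bot & \bot
\end{array}
\]
In the second row, $\tau$ gives $\top$ exactly when $r_1\prec r_2$ for some
$r_1\in[t_1]$, $r_2\in[t_2]$.

To translate a rule, form the implication from the conjunction of the
translations of $B_1,\dots,B_n$ to the translation of the head. For a ground
rule~$R$, the first column gives in this way the formula~$\tau R$. For any
rule~$R$, the second column gives a formula whose universal closure
is~$\tau^*R$. For a program~$\Pi$, the set $\tau\Pi$ consists of the formulas
$\tau R$ for all instances $R$ of its rules, and $\tau^*\Pi$ is the
conjunction of the sentences $\tau^*R$ for $R\in\Pi$.

Programs $\Pi_1$, $\Pi_2$ are \emph{strongly equivalent} if the stable models
of $\tau\Pi_1\cup\Omega$ and of $\tau\Pi_2\cup\Omega$ coincide for all sets
$\Omega$ of propositional formulas.

\section{Deductive System HTA}\label{sec:hta}

The system \HTA\ \citep[Sections~2 and~3]{hta} derives sequents
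$\Gamma\seq F$, where $\Gamma$ is a finite set of formulas, called
assumptions. A formula is identified with the sequent that has no
assumptions. The inference rules are shown in Figure~\ref{fig:rules}. The
axioms are $F\seq F$, $t=t$, and four more groups:
\begin{enumerate}
\item[A.] the formulas $F\lor(F\to G)\lor\neg G$ \citep{hos66};
\item[B.] excluded middle for comparisons, and axioms saying that the
comparison symbols refer to a total order with the endpoints \emph{inf} and
\emph{sup};
\item[C.] the true comparisons, and the true negations of comparisons,
between precomputed terms;
\item[D.] the true sentences built from comparisons between integer terms.
\end{enumerate}
All we need to know about $t=t$ and Groups B--D is that these axioms are
rigid and that their universal closures are true.

\begin{figure}[ht]
\small
\begin{gather*}
(\land I)\ \frac{\Gamma\seq F\quad\Delta\seq G}{\Gamma,\Delta\seq F\land G}
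\qquad
(\land E)\ \frac{\Gamma\seq F_1\land F_2}{\Gamma\seq F_i}
\qquad
(\lor I)\ \frac{\Gamma\seq F_i}{\Gamma\seq F_1\lor F_2}\\[1ex]
(\lor E)\ \frac{\Gamma\seq F\lor G\quad\Delta_1,F\seq H\quad\Delta_2,G\seq H}
{\Gamma,\Delta_1,\Delta_2\seq H}
\qquad
(C)\ \frac{\Gamma\seq\bot}{\Gamma\seq F}\\[1ex]
({\to}I)\ \frac{\Gamma,F\seq G}{\Gamma\seq F\to G}
\qquad
({\to}E)\ \frac{\Gamma\seq F\quad\Delta\seq F\to G}{\Gamma,\Delta\seq G}
\qquad
(W)\ \frac{\Gamma\seq F}{\Gamma,\Delta\seq F}\\[1ex]
(\forall I)\ \frac{\Gamma\seq F}{\Gamma\seq\forall VF}
\qquad
(\forall E)\ \frac{\Gamma\seq\forall VF}{\Gamma\seq F^V_t}
\qquad
(\exists I)\ \frac{\Gamma\seq F^V_t}{\Gamma\seq\exists VF}\\[1ex]
(\exists E)\ \frac{\Gamma\seq\exists VF\quad\Delta,F\seq G}
{\Gamma,\Delta\seq G}
\qquad
(\mathit{Eq})\ \frac{\Gamma\seq t_1=t_2\quad\Delta\seq F^V_{t_i}}
{\Gamma,\Delta\seq F^V_{t_{3-i}}}
\end{gather*}
\caption{Inference rules ($i=1,2$). The variable $V$ must not be free in
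$\Gamma$ in $(\forall I)$, or in $\Delta,G$ in $(\exists E)$. The formula
$F^V_t$ has $t$ in place of the free occurrences of $V$; the term must be
substitutable for $V$, and it must be an integer term if $V$ is an integer
variable.}
\label{fig:rules}
\end{figure}

\section{Proving Strong Equivalence}\label{sec:theorem}

With $\tau^*$ defined as in Section~\ref{ssec:translations}, the theorem of
\citet[Section~4]{hta} reads as follows.

\claim{Theorem}{Let $\Pi_1$, $\Pi_2$ be mini-\gringo\ programs such that
$\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in HTA. Then $\Pi_1$ and
$\Pi_2$ are strongly equivalent.}

\noindent\textbf{Example.} The translations of rules~\eqref{ex} differ only
in the subformulas $\val_{X+X}(Z)$ and $\val_{\num2\times X}(Z)$. By the
rules for equality and quantifiers, these are equivalent to
\[
\exists N(N=X\land Z=N+N)
\quad\text{and}\quad
\exists N(N=X\land Z=\num2\times N).
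\]
Since $\forall N(N+N=\num2\times N)$ belongs to Group~D, the two rules are
strongly equivalent.

\section{Proof of the Theorem}\label{sec:proof}

\subsection{Denotations}

Fix a set $J$ of precomputed atoms, and let $\PJ$ be the set of all its
subsets. For $A\subseteq\PJ$, define
\[
A^\circ=\begin{cases}A&\text{if }J\in A,\\
\emptyset&\text{otherwise.}\end{cases}
\]
Call $A$ \emph{open} if it is empty or contains~$J$. Unions and intersections
of open sets are open (the empty intersection is~$\PJ$), and $A^\circ$ is the
largest open subset of~$A$. This is known as the particular point topology.

The \emph{denotation} $\den F\subseteq\PJ$ of a sentence $F$ is defined
recursively:
\begin{itemize}
\item $\den{p(\bt)}=\{I\in\PJ: p(\br)\in I\}$, where $\br$ is the tuple of
values of $\bt$;
\item $\den{t_1\prec t_2}$ is $\PJ$ if this comparison is true, and
$\emptyset$ otherwise; $\den\bot=\emptyset$;
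\item $\den{F\land G}=\den F\cap\den G$ and
$\den{F\lor G}=\den F\cup\den G$;
\item $\den{F\to G}=\bigl((\PJ\setminus\den F)\cup\den G\bigr)^\circ$;
\item $\den{\forall VF}=\bigcap_r\den{F^V_r}$ and
$\den{\exists VF}=\bigcup_r\den{F^V_r}$, over all $r$ in the range of~$V$.
\end{itemize}
The denotation of a set of sentences is the intersection of the denotations
of its elements. Two properties follow at once by induction.
\begin{enumerate}
\item[(a)] \emph{Every denotation is open.} In the case of atoms, this is
because an atom that belongs to a subset of $J$ belongs to~$J$.
\item[(b)] \emph{A rigid sentence denotes $\PJ$ if it is true and $\emptyset$
if it is false.} Indeed, the operation $^\circ$ does not change these two
sets, so that on them the clauses above are the classical truth conditions.
\end{enumerate}

\subsection{Plan of the Proof}

An \emph{assignment} $\theta$ maps every variable to an element of its range.
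Applying $\theta$ to the free variables of a formula $F$ gives a
sentence~$F\theta$; the notation for terms and sets of formulas is similar. A
sequent $\Gamma\seq F$ is \emph{valid} if
$\den{\Gamma\theta}\subseteq\den{F\theta}$ for all~$\theta$.

\claim{Lemma 1}{For every propositional formula $F$,
$\den F=\{I\in\PJ: I\models F^J\}$.}

\claim{Lemma 2}{For every program $\Pi$, $\den{\tau^*\Pi}=\den{\tau\Pi}$.}

\claim{Lemma 3}{Every sequent provable in HTA is valid.}

The theorem follows from these lemmas. Under its hypothesis, the sequents
$\tau^*\Pi_1\seq\tau^*\Pi_2$ and $\tau^*\Pi_2\seq\tau^*\Pi_1$ are provable.
By Lemmas~3 and~2, $\den{\tau\Pi_1}=\den{\tau\Pi_2}$. Intersecting both sides
with $\den\Omega$, for any set $\Omega$ of propositional formulas, we get
\[
\den{\tau\Pi_1\cup\Omega}=\den{\tau\Pi_2\cup\Omega}.
\]
By Lemma~1, $J$ is a stable model of a set $\Sigma$ iff $\den\Sigma=\{J\}$.
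So $J$ is a stable model of both sets $\tau\Pi_i\cup\Omega$ or of neither.
Since $J$ was arbitrary, the programs are strongly equivalent.

\subsection{Proof of Lemma 1}

The operation $^\circ$ does not affect whether a set contains~$J$. Hence, by
induction,
\begin{equation}\label{top}
J\in\den F\quad\text{iff}\quad J\models F.
\end{equation}
We now prove the lemma by induction on~$F$. \emph{Case 1:} $J\not\models F$.
Then $F^J$ is $\bot$, and $\den F$ is empty by (a) and~\eqref{top}.
\emph{Case~2:} $J\models F$. If $F$ is an atom then the claim is the
definition of $\den F$. Otherwise $F$ is $G\odot H$, and $F^J$ is
$G^J\odot H^J$. By~\eqref{top}, $\den F$ is nonempty, so the operation
$^\circ$, if it occurs in the clause for $\odot$, has no effect. Thus
$\den F$ is obtained from $\den G$ and $\den H$ by the classical truth table
for~$\odot$, and the induction hypothesis gives the claim.

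\subsection{Proof of Lemma 2}

For a ground program term $t$ and a precomputed term $r$, the rigid sentence
$\val_t(r)$ is true iff $r\in[t]$. This is clear if $t$ is precomputed. For
$t_1\star t_2$, the induction hypothesis and~\eqref{op} turn the truth
condition of $\val_t(r)$ into the definition of $[t_1\star t_2]$.

Now let $\bt$ be a tuple of ground program terms, and let $F$ be a sentence.
By (a) and~(b), the sentences $\val_\bt(\br)\land F$ and
$\val_\bt(\br)\to F$ both denote $\den F$ if $\br\in[\bt]$. Otherwise they
denote $\emptyset$ and $\PJ$ respectively. Consequently, for any formula
$G(\bZ)$ with no free variables other than $\bZ$,
\[
\den{\exists\bZ(\val_\bt(\bZ)\land G(\bZ))}
=\bigcup_{\br\in[\bt]}\den{G(\br)},
\qquad
\den{\forall\bZ(\val_\bt(\bZ)\to G(\bZ))}
=\bigcap_{\br\in[\bt]}\den{G(\br)}.
\]
It follows that, for ground expressions, the two entries in each row of the
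table in Section~\ref{ssec:translations} have the same denotation. (In the
second row, the union is $\PJ$ if some pair of values satisfies the
comparison, and $\emptyset$ otherwise.) Hence $\den{\tau^*R}=\den{\tau R}$
for every ground rule~$R$.

For an arbitrary rule $R$, the sentence $\tau^*R$ is $\forall\mathbf{X}F$,
where $\mathbf X$ lists the variables of~$R$. The definition of $\val$ treats
variables and precomputed terms alike, so $F^{\mathbf X}_\br$ is the
$\tau^*$-translation of the instance $R^{\mathbf X}_\br$. Therefore
$\den{\tau^*R}=\bigcap_\br\den{\tau(R^{\mathbf X}_\br)}$. It remains to
intersect over all rules of~$\Pi$.

\subsection{Proof of Lemma 3}

We use induction on derivations. The axiom $F\seq F$ is clearly valid. The
axioms $t=t$ and those in Groups B--D are valid by~(b). Two cases depend on
openness.

\medskip\noindent\emph{Group A.} Applying an assignment preserves the form
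$F\lor(F\to G)\lor\neg G$, so we may assume that $F$ and $G$ are sentences.
If $\den G$ is empty then $\den{\neg G}=\PJ$. Otherwise $J\in\den G$ by~(a),
so that $\den{F\to G}=(\PJ\setminus\den F)\cup\den G$. This set and $\den F$
together cover~$\PJ$.

\medskip\noindent\emph{Rule $({\to}I)$.} The premise gives
$\den{\Gamma\theta}\subseteq(\PJ\setminus\den{F\theta})\cup\den{G\theta}$.
The left-hand side is open. Hence it is contained in the largest open subset
of the right-hand side, which is $\den{(F\to G)\theta}$.

\medskip
The other rules are checked exactly as in classical logic. Fix $I\in\PJ$, and
say that $\theta$ \emph{satisfies} $F$ if $I\in\den{F\theta}$. This relation
obeys the classical truth conditions for $\bot$, $\land$, $\lor$, $\forall$,
$\exists$ and equality. It also respects modus ponens, because
$A^\circ\subseteq A$. Assume that the premises of a rule are valid and that
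$\theta$ satisfies the assumptions of its conclusion. We show that $\theta$
satisfies the right-hand side of the conclusion. By $\theta_r$ we denote the
assignment that maps $V$ to $r$ and agrees with $\theta$ elsewhere.
\begin{itemize}
\item $(\land I)$, $(\land E)$, $(\lor I)$, $({\to}E)$, $(C)$, $(W)$. The
assignment $\theta$ satisfies the right-hand sides of the premises, and the
properties just listed give the claim.
\item $(\lor E)$. By the first premise, $\theta$ satisfies $F$ or $G$. By the
second or third, it satisfies~$H$.
\item $(\forall I)$. Since $V$ is not free in $\Gamma$, every $\theta_r$
satisfies $\Gamma$ and therefore~$F$.
\item $(\exists E)$. Some $\theta_r$ satisfies $F$. Since $V$ is not free
in~$\Delta$, it satisfies $\Delta$ and therefore~$G$. Since $V$ is not free
in $G$, so does~$\theta$.
\item $(\forall E)$, $(\exists I)$, $(\mathit{Eq})$. Let $r$ be the value of
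$t\theta$; by the restriction on sorts, it is in the range of~$V$. Since $t$
is substitutable for~$V$, the sentence $(F^V_t)\theta$ differs from
$F\theta_r$ only by having $t\theta$ in place of some occurrences of~$r$.
Denotations depend on ground terms only through their values, so $\theta$
satisfies $F^V_t$ iff $\theta_r$ satisfies~$F$. This settles $(\forall E)$
and $(\exists I)$. It settles $(\mathit{Eq})$ as well, because by the first
premise $t_1\theta$ and $t_2\theta$ have the same value.
\end{itemize}
This completes the proof of the lemma, and of the theorem.

\section{The Proof Allows Additional Postulates}\label{sec:stronger}

The theorem remains true if we extend \HTA\ by axioms that are valid for
every~$J$, or by rules that preserve validity for every~$J$. Some extensions
known to be sound \citep{fl23,fl25} are easy to justify in this way.

All true rigid sentences are valid by~(b). The $\omega$-rules, which derive
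$\Gamma\seq\forall VF$ from the sequents $\Gamma\seq F^V_r$ for all $r$ in
the range of~$V$, preserve validity by the clause for~$\forall$. Consider,
finally, a sentence of the form $\exists V(F\to\forall VF)$. Let
$A_r=\den{F^V_r}$ and $A=\bigcap_rA_r$. The sentence denotes
\[
\bigcup_r\bigl((\PJ\setminus A_r)\cup A\bigr)^\circ.
\]
If some $A_r$ is empty then the corresponding term is $\PJ$. Otherwise
$J\in A$, the operation $^\circ$ can be dropped, and the union is
$(\PJ\setminus A)\cup A=\PJ$.

\section{Future Work}\label{sec:future}

Only Lemma~2 depends on the syntax of rules. To treat counting aggregates in
the same way, one would assign open sets to atomic sentences with the
additional predicate constants of \citet{lif22}, extend that lemma, and check
the additional axioms. We have not carried this out. It would also be
interesting to know whether denotations can shorten the completeness proofs
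of \citet{fl23,fl25}, which the present argument does not address.

\end{document}
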